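\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\lmin}{l^*_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\spn}{span}

\title{The number of PDE solves needed to approximate\\
the Gibbs posterior for inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
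Surrogate models for inverse problems are often adapted to the posterior, on the
premise that this takes fewer solves of the governing partial differential equation
(PDE) than accuracy over the whole prior. We determine the size of the saving as the
weight $W$ of the loss, or inverse noise variance, grows. Suppose that the model is
analytic in $M$ parameters, and let $k$ be the dimension of the set of minimizers of
the limiting loss. We give a reduced basis particle method that returns polynomially
many exact posterior samples and a certified surrogate posterior after
$O((\log W)^k)$ solves, or $O(\log\log W)$ solves if $k=0$. The set of minimizers is
unknown to the method and may be singular or disconnected.

We prove that both orders are optimal among all randomized algorithms that can apply
the operator, its adjoint and their inverses to arbitrary vectors. Surrogates built
before the data are seen need order $(\log W)^M$ solves. With infinitely many
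parameters, the gap between the two approaches can be superpolynomial.
\end{abstract}

\section{Introduction}

In an inverse problem governed by a PDE, the unknown parameters are linked to the
data through an expensive computation. The Gibbs posterior \cite{BHW} reweights a
prior by $\exp(-Wl)$, where $l$ is a loss and $W$ is a weight. It includes the
Bayesian posterior, for which $W$ is proportional to the inverse noise variance.
Every evaluation of $l$ takes a PDE solve, so the number of solves is the usual
measure of cost. Accurate data make $W$ large, and this has two opposite effects. A
surrogate for the PDE must become more precise, while the region where precision
matters becomes smaller.

This paper determines the net effect. Let the model be analytic in $M$ parameters,
and let $k<M$ be the dimension of the set of parameters that fit the noise-free data
best. As $W\to\infty$, the number of solves that is sufficient, and in general
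necessary, to approximate the posterior has the following order.
\begin{center}
\begin{tabular}{lcc}
 & solves adapted to the data & solves made before the data\\ \hline
$1\le k<M<\infty$ & $(\log W)^k$ & $(\log W)^M$\\
$k=0$, $M<\infty$ & $\log\log W$ & $(\log W)^M$\\
$k=0$, $M=\infty$ & at most $(\log W)^C$ & at least $\exp(c\sqrt{\log W})$
\end{tabular}
\end{center}
The last row assumes a H\"older stable problem whose parameters have exponentially
decaying influence. In finite dimensions no stability or nondegeneracy assumption is
made. Thus the exponent in the cost counts only the directions that the data leave
undetermined.

Surrogates that are accurate over the whole prior have a developed complexity theory
\cite{HSS}, but a fixed surrogate of this kind fails when the noise is small
\cite{LMTC}. Li and Marzouk \cite{LM} and Cui, Marzouk and Willcox \cite{CMW} proposed
to train the surrogate on the posterior instead. The bounds in \cite{CMW,HSTZ} show
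that accuracy on the posterior is what matters. As noted in \cite{HSTZ}, this
prescription is circular, because the surrogate is needed to find the posterior.

Our starting point is the work of Zou, Mukherjee, Antil and Aquino \cite{ZMAA}. They
approximate the Gibbs posterior by sequential Monte Carlo (SMC) and refine a local
reduced basis (RB) surrogate on the moving particles. Their error bounds grow
exponentially with $W$ and contain the posterior mass of the set where the surrogate
is inaccurate, which is not estimated. They study numerically how the number of
solves depends on the noise level and the dimension. Related particle methods appear
in \cite{CG,CHR}, with a consistency proof in \cite{CHR}.

For Gaussian process surrogates, error rates in the number of evaluations are known
for a fixed target \cite{OOR,KS,Li}. Methods based on the Laplace approximation are
robust as $W\to\infty$, given a nondegenerate mode that has already been located
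\cite{SSW}. To our knowledge, no earlier result identifies the dependence of the
total number of solves on $W$, or proves that adaptation improves on every
data-independent surrogate.

Several of our tools come from elsewhere. The sampler is a form of adaptive rejection
sampling \cite{GW}. Drawing design points from an optimistic posterior was proposed
in \cite{OOR}. In optimization, the size of the near-optimal set is known to govern
optimistic methods \cite{Munos}, and greedy subspace methods can converge
superlinearly \cite{KMMM}. We use the determinant argument for greedy reduced bases
\cite{BCDDPW,DPW} and local holomorphic expansions as in \cite{CD}. The lower bounds
condition a Gaussian matrix on adaptive products, as in \cite{Bolt,BHSW}. Our bound
for $k=0$ has predecessors in scalar root finding \cite{BWW,NRW}, and Wronskians also
appear in Colbrook's proof of the Kung--Traub conjecture \cite{Colbrook}. In those
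works an observation is a scalar, whereas here a query returns a whole state vector.

Sections~\ref{sec:gibbs} to \ref{sec:particle} describe the problem and the method.
Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} the lower
bounds, and Section~\ref{sec:ex} gives examples. We count full-order solves and do not
bound the work spent on the reduced model. The constants depend on the problem and
may grow quickly with $M$. The lower bounds are proved for coercive operator
equations in the abstract variational setting of \cite{ZMAA}, so a particular PDE may
be easier.

\section{Gibbs posterior for inverse problems}\label{sec:gibbs}

Let $\Xi$ be a compact subset of a real Banach space $\mathcal X$ of dimension
$M\le\infty$, and let $\rho_0$ be a prior on $\Xi$. The state is a continuous map
$u:\Xi\to U$ into a real separable Hilbert space. A \emph{PDE solve} is one evaluation
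of $u$. The main example is
\begin{equation}\label{eq:pde}
A(\xi)u(\xi)=f(\xi),\qquad \F(\xi)=\mathcal D u(\xi),
\end{equation}
where the bounded invertible operator $A(\xi):U\to U$ represents the bilinear form of
the PDE and $\mathcal D$ is a bounded observation operator. The loss is
$l(\xi)=g(u(\xi))\ge0$ for a continuous functional $g$ that depends on the data $d$.
The Gibbs posterior is
\[
\rho(d\xi)=\frac{\exp(-Wl(\xi))\,\rho_0(d\xi)}{\rho_0[\exp(-Wl)]},
\]
where $\mu[\phi]=\int\phi\,d\mu$. We write $\TV(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$.
Positive constants $c,C$ may change from line to line and never depend on $W$.

\begin{assumption}\label{as:an}
For some $r_0>0$, the map $u$ extends holomorphically, with norm at most $C_u$, to the
$3r_0$-neighborhood of $\Xi$ in the complexification of $\mathcal X$.
\end{assumption}

By compactness, this holds for \eqref{eq:pde} when $A$ and $f$ are analytic in $\xi$.
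The data usually change with the noise level, so we allow $l$ to depend on $W$.

\begin{assumption}\label{as:lim}
There are $\gamma\in(0,1/2]$ and a continuous function $l^*$ on $\Xi$, independent of
$W$, such that $\sup_\Xi|l-l^*|\le W^{-\gamma}$. With $\lmin=\min l^*$, the prior
satisfies $\rho_0(l^*\le\lmin+t)\ge\exp(-1/t)$ for all small $t>0$.
\end{assumption}

For example, let $d=\F(\xi^*)+\epsilon$ with $\E\|\epsilon\|^2=O(1/W)$, and let $l$ be
a norm or squared norm of $\F(\xi)-d$. Take for $l^*$ the same loss with noise-free
data. The first condition then holds for each $\gamma<1/2$ with probability tending
to one. The second says only that the prior does not neglect the minimizers.

Let $Z=\{\xi\in\Xi:l^*(\xi)=\lmin\}$. Let $M(r)\le M$ be the least dimension of a
linear subspace of $\mathcal X$ that passes within distance $r$ of every point of
$\Xi$.

\begin{assumption}\label{as:geo}
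One of the following holds.
\begin{itemize}
\item[(F)] $M<\infty$, and $\Xi$ and $l^*$ are subanalytic. We put $k=\dim Z$.
\item[(I)] $Z$ is finite, $\dist(\xi,Z)\le C(l^*(\xi)-\lmin)^\theta$ on $\Xi$ for some
$\theta>0$, and $M(r)\le(\log(1/r))^C$ for small $r$. We put $k=0$.
\end{itemize}
\end{assumption}

Case (F) holds whenever $\Xi$ is a box and $l^*$ is a continuous semialgebraic
function of finitely many analytic outputs. This covers the $l_1$, $l_2$, Huber and
quantile losses. Case (I) is meant for function-valued parameters.

\begin{lemma}\label{lem:geo}
Under Assumption~\ref{as:geo}, $\dist(\xi,Z)\le C(l^*(\xi)-\lmin)^\theta$ on $\Xi$ for
some $\theta>0$. Moreover, $Z$ is a finite union of sets $\varphi_j([-1,1]^k)$, where
$\varphi_j$ is holomorphic near the polydisc
$\Delta=\{s\in\mathbb C^k:\max_i|s_i|\le e\}$ and maps $\Delta$ to within $r_0$ of
$\Xi$.
\end{lemma}

\begin{proof}
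In case (I), take constant maps. In case (F), the functions $l^*-\lmin$ and
$\dist(\cdot,Z)$, with the Euclidean distance, are continuous and subanalytic and have
the same zeros. The first claim is then the \L{}ojasiewicz inequality
\cite[Theorem 6.4]{BM}. The uniformization theorem \cite[Theorem 0.1]{BM} states that
a closed subanalytic set is the image of a real analytic manifold of the same
dimension under a proper analytic map. For $Z$ this manifold is compact. Around each
of its points choose a chart, scaled so that the power series of the map converges
near $\Delta$ and varies there by less than $r_0$. Finitely many of the images of
$(-1,1)^k$ cover the manifold.
\end{proof}

\section{Surrogate approximation}\label{sec:sur}

The surrogate is built on a subspace $V\subset U$ spanned by computed solutions, or
snapshots. We use it only through bounds on the loss.

\begin{assumption}\label{as:rb}
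There are $K,\alpha>0$ such that, for every finite-dimensional $V\subset U$, one can
evaluate without further PDE solves measurable functions $l_V^\pm$ with
\begin{equation}\label{eq:cert}
0\le l_V^-\le l\le l_V^+,\qquad
l_V^+(\xi)-l_V^-(\xi)\le K\dist(u(\xi),V)^\alpha .
\end{equation}
\end{assumption}

This is the standard residual certificate. For \eqref{eq:pde}, suppose that
$\beta\|v\|\le\|A(\xi)v\|\le\beta'\|v\|$ with $\beta>0$ known. Let $\overline u(\xi)$
minimize $\|A(\xi)v-f(\xi)\|$ over $v\in V$, and let $\epsilon_u(\xi)$ be the minimal
value divided by $\beta$. Then
\[
\|u(\xi)-\overline u(\xi)\|\le\epsilon_u(\xi)\le(\beta'/\beta)\dist(u(\xi),V).
\]
In particular $\overline u$ stays in a fixed ball. If $g$ is $\alpha$-H\"older there
with known constant $K_g$, as in \cite{ZMAA}, we may take
$l_V^\pm=(g(\overline u)\pm K_g\epsilon_u^\alpha)_+$. If $A$ is affine in $\xi$, each
snapshot adds $M+1$ operator applications to the setup of this computation.

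We define the surrogate posterior with the lower bound, and attach a number to it:
\[
\overline\rho_V(d\xi)\propto\exp(-Wl_V^-(\xi))\,\rho_0(d\xi),\qquad
\pi_V=\overline\rho_V\big[1-\exp(-W(l_V^+-l_V^-))\big].
\]
The next lemma avoids the circularity mentioned in the introduction, since $\pi_V$ is
an expectation under the surrogate.

\begin{lemma}\label{lem:tv}
Under Assumption~\ref{as:rb}, $\TV(\rho,\overline\rho_V)\le\pi_V$.
\end{lemma}

\begin{proof}
Put $H=\exp(-W(l-l_V^-))\le1$, so that $\rho=H\overline\rho_V/\overline\rho_V[H]$. Both
$\rho$ and $\overline\rho_V$ dominate the measure $H\overline\rho_V$, whose mass is at
least $1-\pi_V$.
\end{proof}

\begin{lemma}\label{lem:conc}
Under Assumptions~\ref{as:lim} and \ref{as:rb}, for all large $W$ and every $V$,
\[
\overline\rho_V\big(l_V^->\lmin+4W^{-\gamma}\big)\le\exp(-\sqrt W).
\]
\end{lemma}

\begin{proof}
The set $\{l^*\le\lmin+W^{-\gamma}\}$ has prior mass at least $\exp(-W^\gamma)$, and
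on it $l_V^-\le l\le\lmin+2W^{-\gamma}$. This bounds the normalizing constant from
below. The probability is therefore at most $\exp(-2W^{1-\gamma}+W^\gamma)$, and
$\gamma\le1/2$.
\end{proof}

\section{Particle based approximation with an adaptive RB surrogate}
\label{sec:particle}

The method proposes particles from the surrogate posterior. It solves the PDE only
when the bounds \eqref{eq:cert} do not guarantee acceptance.

\begin{algorithm}[Adaptive particle approximation]\label{alg}
Given $W$ and a number of particles $m$, set $V=\{0\}$. Repeat the following steps
until $m$ consecutive proposals have been accepted without a solve.
\begin{enumerate}
\item Draw $\xi\sim\overline\rho_V$ and an independent standard exponential variable
$\zeta$.
\item If $\zeta\ge W(l_V^+(\xi)-l_V^-(\xi))$, accept $\xi$.
\item Otherwise solve for $u(\xi)$, and accept $\xi$ if
$\zeta\ge W(l(\xi)-l_V^-(\xi))$. Whether or not $\xi$ is accepted, replace $V$ by
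$V+\spn\{u(\xi)\}$.
\end{enumerate}
Return the first $m$ accepted particles and the final surrogate posterior
$\overline\rho$. Let $N$ be the number of solves.
\end{algorithm}

The accuracy of the output does not depend on analyticity.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:rb}, Algorithm~\ref{alg} stops almost surely, and the
returned particles are independent with law $\rho$. For every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
\TV(\rho,\overline\rho)\le\frac1m\log\frac{(N+1)(N+2)}{\delta}.
\]
\end{theorem}

\begin{proof}
Let the loop run forever. A solve with $\zeta\ge1$ has
$\dist(u(\xi),V)>(WK)^{-1/\alpha}$. Since $u(\Xi)$ is compact, there are only finitely
many such solves. Almost surely there are infinitely many disjoint blocks of $m$
consecutive proposals with $\zeta\ge1$. One of them contains no solve, so the
algorithm stops.

In both step 2 and step 3, a proposal is accepted exactly when
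$\zeta\ge W(l-l_V^-)(\xi)$. Given the past, the probability that proposal $t$ is
accepted and lies in a set $S$ is therefore $a_t\rho(S)$, where $a_t$ does not depend
on $S$. Summing over the time of the $j$th acceptance shows that the $j$th particle
has law $\rho$ and is independent of the earlier ones.

Let $V_n$ be the space after $n$ solves. Until the next solve, each proposal triggers
one independently with probability $\pi_{V_n}$. Hence
$\PP(N=n,\ \pi_{V_n}>\varepsilon_n)\le\exp(-m\varepsilon_n)$. Choose $\varepsilon_n$ so
that the right side is $\delta/((n+1)(n+2))$, sum over $n\ge0$, and apply
Lemma~\ref{lem:tv}.
\end{proof}

In particular, the empirical measure of the particles is within $m^{-1/2}$ of $\rho$
in the metric $h$ of \cite{ZMAA}, for every $W$.

\begin{remark}
Step 1 uses only the reduced model. It can be done exactly by rejection from the
prior, or approximately by SMC. If each draw has conditional total variation error at
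most $\eta$, the first $t$ iterations can be coupled to those of Algorithm~\ref{alg}
except with probability $t\eta$.
\end{remark}

\section{The number of PDE solves}\label{sec:upper}

A proposal tends to have a small value of $l_V^-$. So either it lies close to $Z$, or
the surrogate is poor there. Consequently, snapshots that add little to $V$ lie in a
thin tube around $Z$. We show that such a tube has room for few of them.

\subsection{Counting snapshots}

\begin{lemma}\label{lem:tube}
Let Assumptions~\ref{as:an} and \ref{as:geo} hold and let $\vartheta\in(0,1]$. For all
large $\lambda$ there is a subspace $Y\subset U$ with
\[
\dim Y\le C\lambda^k\big(1+M(e^{-6\lambda})\big)^C
\]
such that $\dist(u(\xi),Y)\le e^{-5\lambda}$ for all $\xi\in\Xi$ with
$\dist(\xi,Z)\le e^{-\vartheta\lambda}$.
\end{lemma}

\begin{proof}
Let $\mathcal X'$ be a subspace of dimension $n=M(e^{-6\lambda})$ within
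$e^{-6\lambda}$ of every point of $\Xi$. Given $\xi$ as in the statement, let
$z=\varphi_j(s)$, with $s\in[-1,1]^k$, be a nearest point of $Z$. Choose
$v\in\mathcal X'$ with $\|\xi-z-v\|\le2e^{-6\lambda}$. Then
$\|v\|\le3e^{-\vartheta\lambda}\le r_0/2$, and Cauchy's estimate gives
$\|u(\xi)-u(z+v)\|\le Ce^{-6\lambda}$.

Put $q=\lceil6/\vartheta\rceil$, which does not depend on $\lambda$, and consider the
Taylor polynomial
\[
R_j(s,v)=\sum_{i<q}\frac1{i!}\,u^{(i)}(\varphi_j(s))[v,\dots,v].
\]
For every $s\in\Delta$, the term of order $i$ of the Taylor series has norm at most
$C_u(\|v\|/r_0)^i$. Hence $\|R_j(\cdot,v)\|\le2C_u$ on $\Delta$, and
$\|u(z+v)-R_j(s,v)\|\le Ce^{-6\lambda}$.

The coefficient of $s^\nu$ in $R_j(\cdot,v)$ has norm at most $2C_ue^{-|\nu|}$.
Dropping all terms with some $\nu_i>6\lambda$ therefore changes $R_j$ by at most
$Ce^{-6\lambda}$ on $[-1,1]^k$. What remains is a polynomial in $s$ and the $n$
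coordinates of $v$. It has at most $(6\lambda+1)^k(n+1)^q$ coefficients, and they do
not depend on $\xi$. Let $Y$ be spanned by the real parts of these coefficients for
all $j$. The total error is at most $Ce^{-6\lambda}\le e^{-5\lambda}$.
\end{proof}

The next lemma is a form of the argument in \cite{DPW}. It does not require a greedy
choice.

\begin{lemma}\label{lem:det}
Let $u_1,\dots,u_{2n}\in U$ have norm at most $C_u$ and lie within $\varepsilon$ of a
subspace of dimension at most $n$. If each $u_i$ has distance at least $\tau$ from the
span of its predecessors, then $\tau^2\le2C_u\varepsilon$.
\end{lemma}

\begin{proof}
The Gram matrix has determinant at least $\tau^{4n}$. Its $n$ largest eigenvalues sum
to at most $2nC_u^2$. By the Eckart--Young theorem the other $n$ sum to at most
$2n\varepsilon^2$. The inequality of arithmetic and geometric means bounds the
determinant by $(2C_u^2)^n(2\varepsilon^2)^n$.
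\end{proof}

\begin{proposition}\label{prop:count}
Let Assumptions~\ref{as:an} and \ref{as:geo} hold and fix $C_0,\theta_0>0$. For points
$\xi_1,\dots,\xi_N\in\Xi$ put $\tau_i=\dist(u(\xi_i),\spn\{u(\xi_j):j<i\})$. Suppose
that, for some $L\ge3$ and all $i$,
\begin{equation}\label{eq:self}
\tau_i\ge e^{-L},\qquad l^*(\xi_i)-\lmin\le C_0\tau_i^{\theta_0}.
\end{equation}
In case (F), $N\le CL^k$ if $k\ge1$ and $N\le C\log L$ if $k=0$. In case (I),
$N\le L^C$.
\end{proposition}

\begin{proof}
Fix a large constant $\lambda_0$. The snapshots with $\tau_i>e^{-\lambda_0}$ form a
separated subset of the compact set $u(\Xi)$, so their number is bounded. Divide the
others into bands $e^{-2\lambda}<\tau_i\le e^{-\lambda}$, where
$\lambda=2^j\lambda_0\le L$. By \eqref{eq:self} and Lemma~\ref{lem:geo}, the points of a
band satisfy $\dist(\xi_i,Z)\le e^{-\vartheta\lambda}$ with
$\vartheta=\min\{1,\theta\theta_0/2\}$. Take $Y\ne\{0\}$ from Lemma~\ref{lem:tube}.
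Passing to a subsequence can only increase the distance of a snapshot from the span
of its predecessors. Since $2C_ue^{-5\lambda}<e^{-4\lambda}$, Lemma~\ref{lem:det} shows
that the band has fewer than $2\dim Y$ members. This is at most $C\lambda^k$ in case
(F) and $\lambda^C$ in case (I). Now sum over $j$.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:an}--\ref{as:rb} hold and fix $a\ge1$. For all large $W$ and
all $m\le W^a$, with probability at least $1-W^{-a}$, Algorithm~\ref{alg} makes
\[
N\le
\begin{cases}
C(\log W)^k&\text{in case (F) with }k\ge1,\\
C\log\log W&\text{in case (F) with }k=0,\\
(\log W)^C&\text{in case (I)}
\end{cases}
\]
PDE solves and at most $m(N+1)$ proposals.
\end{theorem}

\begin{proof}
Consider the first $m\lceil W\rceil\le2W^{a+1}$ proposals of the unstopped loop. By
Lemma~\ref{lem:conc} and a union bound, with probability at least $1-W^{-a}$ they all
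satisfy
\begin{equation}\label{eq:good}
\zeta\ge W^{-2a-2},\qquad l_V^-(\xi)\le\lmin+4W^{-\gamma}.
\end{equation}
Work on this event, and let $\xi_1,\xi_2,\dots$ be those of the proposals that trigger
a solve. By step 2 and \eqref{eq:cert}, $K\tau_i^\alpha\ge W^{-2a-3}$. Hence
$\tau_i\ge e^{-L}$ with $L=C\log W$, and
\[
l^*(\xi_i)-\lmin\le5W^{-\gamma}+K\tau_i^\alpha
\le5(K\tau_i^\alpha)^{\gamma/(2a+3)}+K\tau_i^\alpha .
\]
Since $\tau_i\le C_u$, this gives \eqref{eq:self} with constants independent of $W$.
Proposition~\ref{prop:count} bounds the number of these solves by a number $N_0$ of
the stated order. For large $W$ we have $N_0+1\le W$. One of the first $N_0+1$ blocks
of $m$ proposals then contains no solve, so the algorithm stops within the proposals
considered. The bound $m(N+1)$ follows from the stopping rule.
\end{proof}

By Theorem~\ref{thm:exact}, any total variation error that is a fixed power of $1/W$
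is reached at this cost. The algorithm does not use $k$, $Z$, $l^*$ or the domain of
analyticity.

\subsection{Regular identifiable problems}

For a well-posed problem the leading constant is explicit. It equals the cost of a
Newton iteration with finite differences, although no starting point is supplied.

\begin{theorem}\label{thm:regular}
In case (F) of Theorem~\ref{thm:upper}, consider \eqref{eq:pde} with $l=\|\F-d\|^2$
and $l^*=\|\F-\F(\xi^*)\|^2$, where $\xi^*\in\Xi$ and
$\|\F(\xi)-\F(\xi^*)\|\ge c\|\xi-\xi^*\|$ on $\Xi$. Use the bounds
$l_V^\pm=(\|\mathcal D\overline u-d\|\pm\|\mathcal D\|\epsilon_u)_+^2$. Then with
probability at least $1-W^{-a}$,
\[
N\le(M+1)\log_2\log W+C .
\]
If $M=1$, then on the same event $N\le(1+o(1))\log_2\log W$.
\end{theorem}

\begin{proof}
These bounds satisfy \eqref{eq:cert} with $\alpha=1$. On the event \eqref{eq:good} we
have $\sqrt{l(\xi_i)}\le2W^{-\gamma/2}+C\tau_i$, and so
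$\|\xi_i-\xi^*\|\le C(\tau_i+W^{-\gamma/2})$. Snapshots with $\tau_i<W^{-\gamma/2}$
occupy a bounded number of the bands in Proposition~\ref{prop:count}, so their number
is bounded. The same is true of those with $\tau_i$ above any fixed small constant.
Discard both kinds. The rest satisfy $\|\xi_i-\xi^*\|\le C\tau_i$.

Take $M+2$ of the remaining snapshots, all with $\tau_i\le r$, and label them
$u_1,\dots,u_{M+2}$ in order of time. The volume spanned by the $M+1$ vectors
$u_i-u_j$, $i\ne j$, does not depend on $j$. Taking $j=1$ shows that it is at least
$\prod_{i\ne1}\tau_i$. Now take $j$ with $\tau_j$ minimal. The vectors
$(u_i-u_j)/\tau_i$ are bounded and lie within $Cr$ of the range of $u'(\xi^*)$, which
has dimension at most $M$. So the volume is at most $C_1r\prod_{i\ne j}\tau_i$, and
$\tau_j\le C_1r\tau_1\le C_1r^2$. Hence an interval $(C_1r^2,r]$ contains at most
$M+1$ of the $\tau_i$. The remaining range of values is covered by $\log_2\log W+C$
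such intervals.

Let $M=1$ and fix $q\ge2$. Number the remaining snapshots consecutively. Lagrange
interpolation at the $q$ preceding points gives
$\tau_i\le C_q\prod_{j=1}^q\max\{\tau_i,\tau_{i-j}\}$ with $C_q\ge1$. We may assume that
all $\tau_i\le1/(eC_q)$. The inequality then forces $\tau_i<\tau_{i-j}$ for each $j$.
Thus $z_i=-\log(C_q\tau_i)\ge1$ satisfies $z_i\ge z_{i-1}+\dots+z_{i-q}$. The growth
rate of this recursion tends to $2$ as $q\to\infty$, and $z_i\le\log W$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now let an algorithm use \eqref{eq:pde} in any way. It knows $\Xi$, $\rho_0$, $f$,
$\mathcal D$, $W$ and the loss $l=\|\F-d\|^2$ as a function of $\F$. In one
\emph{query} it chooses $\xi\in\Xi$ and $v\in U$ and receives its choice of
\[
A(\xi)v,\qquad A(\xi)^*v,\qquad A(\xi)^{-1}v,\qquad (A(\xi)^*)^{-1}v .
\]
Queries may be adaptive and randomized, and all other computation is free. This
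includes polynomial, Gaussian process and neural surrogates, as well as RB and Krylov
methods with sensitivities and adjoints.

The operator $A$ will be random, with a law known to the algorithm. We say that an
algorithm with at most $n$ queries \emph{approximates the posterior} if it returns a
probability measure $\widehat\rho$ with $\E\TV(\widehat\rho,\rho)\le1/4$. It
\emph{draws $m$ particles} if it returns $m$ points whose joint law, given $A$, is at
expected total variation distance at most $1/4$ from $\rho^{\otimes m}$. Expectations
include the randomness of $A$, so these requirements are weaker than accuracy on
every instance.

\subsection{A hard problem}

Fix $0\le k<M<\infty$, or $M=\infty$ and $k=0$, and put $D=M-k$. Let $w_j=2^{1-j}$ and
$b_j=w_j/8$. Give $\Xi=[-1,1]^M$ the norm $\sum_jw_j|\xi_j|$ and the uniform product
prior. Let $\mathcal H$ have an orthonormal basis $e_\nu$ indexed by the finitely
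supported multi-indices $\nu\in\mathbb N_0^M$. Let $S_j$ be the isometry that raises
$\nu_j$ by one, and put $T(\xi)=I-\sum_jb_j\xi_jS_j$. Then $\|T-I\|\le1/4$, and since
the $S_j$ commute,
\[
\phi(\xi):=T(\xi)^{-1}e_0=\sum_\nu\frac{|\nu|!}{\nu!}\,b^\nu\xi^\nu e_\nu .
\]

Let $B$ have matrix entries $a_\mu a_\nu\Gamma_{\mu\nu}$, where
$a_\nu=b^\nu\nu!/|\nu|!$ and the $\Gamma_{\mu\nu}$ are independent standard Gaussians.
Call their law $\PP_0$. Since $\sum a_\nu^2<\infty$, $B$ is a centered Gaussian
Hilbert--Schmidt operator. The event $\|B\|_{\mathrm{HS}}\le1/8$ therefore has
probability $p_0>0$. Let $\PP$ be $\PP_0$ conditioned on this event. On
$U=\mathcal H\oplus\mathcal H\oplus\R^D$, with $\R^\infty$ read as $\ell^2$, define
\begin{gather*}
A(\xi)(v_1,v_2,v_3)=\big(T(\xi)v_1,\ T(\xi)^*v_2-Bv_1,\ v_3\big),\\
f(\xi)=\big(e_0,\,0,\,(w_j\xi_j)_{j\le D}\big),\qquad
\mathcal Dv=v_3-(\langle v_2,e_0\rangle,0,0,\dots).
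\end{gather*}
The operator is affine in $\xi$, and it is uniformly coercive because
$\|A-I\|\le3/8$. Its law does not depend on $W$. Solving \eqref{eq:pde} gives
\[
\F(\xi)=(\xi_1-G(\xi),\,w_2\xi_2,\,w_3\xi_3,\dots)\in\R^D,\qquad
G(\xi)=\langle B\phi,\phi\rangle
=\sum_{\mu,\nu}\Gamma_{\mu\nu}\,b^{2\mu}\xi^\mu\,b^{2\nu}\xi^\nu .
\]
From $\|\phi\|\le4/3$ and $\|\partial_j\phi\|\le16b_j/9$ we get
\begin{equation}\label{eq:G}
|G|\le\tfrac14,\qquad|\partial_jG|\le b_j,\qquad
\tfrac78\le\partial_1\F_1\le\tfrac98 .
\end{equation}

The data are $d=(w_jy_j)_{j\le D}$ with $y\in[-1/2,1/2]^D$, and $l^*=l$. By
\eqref{eq:G}, $\F_1-d_1$ has exactly one zero in $\xi_1$ for each value of the other
coordinates. So $Z$ is a graph over the last $k$ coordinates, and
Assumptions~\ref{as:an}--\ref{as:rb} hold in case (F) when $M<\infty$.

When $M=\infty$ they hold in case (I). Indeed, $Z$ is a single point $\xi^*$,
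$M(r)\le\log_2(1/r)+2$, and balls of small radius $r$ about $\xi^*$ have prior mass at
least $\exp(-C\log^2(1/r))$. Also
\[
\sum_{j\ge2}w_j|\xi_j-y_j|\le\sum_j\min\{\sqrt{l(\xi)},2w_j\}\le Cl(\xi)^{1/4},
\]
and then \eqref{eq:G} gives $\|\xi-\xi^*\|\le Cl(\xi)^{1/4}$.

We need three lemmas. Their constants, and those of the lower bounds, depend only on
$M$ and $k$.

\begin{lemma}\label{lem:post}
Fix $B$ with $\|B\|\le1/8$ and let $X\sim\rho$. The following hold for large $W$,
uniformly in $B$ and $y$.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, $|\F_1(X)-d_1|\le W^{-1/3}$, and if $M<\infty$
also $|X_j-y_j|\le W^{-1/3}$ for $2\le j\le D$.
\item[(ii)] If $k\ge1$, then $(X_{D+1},\dots,X_M)$ has Lebesgue density at most $2$.
\item[(iii)] If $y$ is drawn uniformly, then for finite $J\le M$ the law of
$(X_1,\dots,X_J)$, averaged over $y$, has Lebesgue density at most $2$.
\end{enumerate}
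\end{lemma}

\begin{proof}
Let $\mu_j$ be the law on $[-1,1]$ with density proportional to
$\exp(-Ww_j^2(t-y_j)^2)$ for $2\le j\le D$, and the uniform law for $j>D$. Then
\[
\rho(d\xi)=\mathcal N^{-1}\exp\big(-W(\F_1(\xi)-y_1)^2\big)\,d\xi_1
\prod_{j\ge2}\mu_j(d\xi_j).
\]
By \eqref{eq:G}, $\F_1-y_1$ covers $[-1/4,1/4]$ as $\xi_1$ varies. A change of
variables shows that the integral of the exponential over $\xi_1$ lies between
$\frac12\sqrt{\pi/W}$ and $2\sqrt{\pi/W}$. So does $\mathcal N$. Hence $(X_j)_{j\ge2}$
has law at most $4\prod\mu_j$, and $\F_1(X)-y_1$ has density at most
$C\sqrt W\exp(-Wt^2)$. This gives (i) and (ii).

For (iii), bound $\mathcal N^{-1}$ by $2\sqrt{W/\pi}$ and integrate over $y_1$, which
leaves a factor of at most $2$. For $2\le j\le D$, put
$\mathcal N_j=\int_{-1/2}^{1/2}\exp(-Ww_j^2t^2)\,dt$. The normalizing constant of
$\mu_j$ is at least $\mathcal N_j$, and the integral over $y_j$ of its unnormalized
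density is at most $\mathcal N_j$. So each averaged $\mu_j$ has density at most $1$.
\end{proof}

Fix a finite set $\J$ of multi-indices. Let $\Gamma_\J$ be the $\J\times\J$ block of
$\Gamma$ and put $\psi(\xi)=(b^{2\nu}\xi^\nu)_{\nu\in\J}$. Let $\mathcal A_0$ be
generated by $y$, the random seed of the algorithm, and all entries of $\Gamma$ outside
this block.

Since $A$ is block triangular, each query is answered by one product with $B$ or
$B^*$. For instance,
\[
A^{-1}v=\big(T^{-1}v_1,\ (T^*)^{-1}(v_2+BT^{-1}v_1),\ v_3\big).
\]
Given $\mathcal A_0$, a query is thus answered by one product of $\Gamma_\J$ or
$\Gamma_\J^\top$ with a vector. Let $\mathcal A_t$ be generated by $\mathcal A_0$ and
the first $t$ such products. Let $P_t$ and $Q_t$ be the orthogonal projections onto
the complements of the vectors multiplied so far by $\Gamma_\J$ and by
$\Gamma_\J^\top$, respectively. Note that $P_{t+1}$ and $Q_{t+1}$ are
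$\mathcal A_t$-measurable. Put
\[
\sigma_t(\xi)=|P_t\psi(\xi)|\,|Q_t\psi(\xi)| .
\]

\begin{lemma}\label{lem:gauss}
For every $\mathcal A_t$-measurable $\xi\in\Xi$ and $\eta>0$,
\[
\PP\big(|\F_1(\xi)-d_1|<\eta\,\sigma_t(\xi)\big)\le\eta/p_0 .
\]
\end{lemma}

\begin{proof}
The queries make sense for every $B$, so we may run the algorithm under $\PP_0$,
extending it arbitrarily where it is undefined. The matrix
$\Gamma_\J-Q_t\Gamma_\J P_t$ is $\mathcal A_t$-measurable. Given $\mathcal A_t$, the
remainder $Q_t\Gamma_\J P_t$ is a standard Gaussian matrix from the range of $P_t$ to
the range of $Q_t$. This follows by induction: in suitable $\mathcal A_t$-measurable
orthonormal bases, the next product reveals at most one column or one row, and the
other entries are independent of it. Thus $\F_1(\xi)$ is conditionally Gaussian with
standard deviation $\sigma_t(\xi)$. The event has $\PP_0$-probability at most $\eta$,
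and $\PP\le\PP_0/p_0$.
\end{proof}

\begin{lemma}\label{lem:remez}
Let $\emptyset\ne\mathcal I\subset\{1,\dots,J\}$ and $p\ge1$. Let $\J$ consist of the
multi-indices supported in $\mathcal I$ with entries at most $p$. For every proper
subspace $Y\subset\R^\J$ and $\eta\in(0,1]$,
\[
\dist(\psi(\xi),Y)\ge s:=\big(16^{-J}\eta/640\big)^{pJ}
\]
for all $(\xi_j)_{j\in\mathcal I}\in[-1,1]^{\mathcal I}$ outside a set of Lebesgue
measure at most $\eta$.
\end{lemma}

\begin{proof}
Let $q$ be a real polynomial in one variable of degree at most $p$. The Remez
inequality gives $\sup_{[-1,1]}|q|\le(8/|S|)^p\sup_S|q|$ for measurable
$S\subset[-1,1]$. Bernstein's bound on ellipses gives
$|q|\le(1+\sqrt2)^p\sup_{[-1,1]}|q|$ on the unit circle, and hence the same bound for
each coefficient. See \cite{BE} for both inequalities. So if some coefficient has
modulus at least $\kappa$, then $|q|\ge\kappa(\eta'/20)^p$ outside a set of measure
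$\eta'$.

Let $v$ be a unit normal to $Y$. The polynomial $\langle v,\psi(\xi)\rangle$ has a
coefficient of modulus at least $(p+1)^{-J/2}b_J^{2pJ}\ge(4^{-J}/32)^{pJ}$. Apply the
one-variable bound in each variable in turn, with $\eta'=4^{-J}\eta$. This gives
$|\langle v,\psi\rangle|\ge s$ outside a set of measure $J2^{J-1}\eta'\le\eta$.
\end{proof}

\subsection{Problems that are not identifiable}

\begin{theorem}\label{thm:lowk}
Let $1\le k<M<\infty$ and let $W$ be large. For any data $y$, an algorithm that
approximates the posterior needs $n\ge c(\log W)^k$ queries. An algorithm that draws
$m$ particles needs $n\ge\min\{m/4-1,\ c(\log W)^k\}$.
\end{theorem}

\begin{proof}
Put $m'=4n+4$. For the second claim we may assume $m\ge m'$. Let
$\widehat X^1,\dots,\widehat X^{m'}$ be the first $m'$ particles, or independent draws
from $\widehat\rho$, whose randomness we include in the seed. In both cases they can
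be coupled to points $X^1,\dots,X^{m'}$ that are independent with law $\rho$ given
$B$, in such a way that $\PP(\widehat X^i\ne X^i)\le1/4$ for each $i$.

Use Lemma~\ref{lem:remez} with $\mathcal I=\{D+1,\dots,M\}$, $J=M$,
$p=\lceil(m')^{1/k}\rceil$ and $\eta=1/400$. Then $|\J|>m'$ and $s\ge e^{-Cp}$. Call
$i$ \emph{good} if
\[
\widehat X^i=X^i,\qquad|\F_1(X^i)-d_1|\le W^{-1/3},\qquad
\dist\big(\psi(X^i),\spn\{\psi(X^j):j\ne i\}\big)\ge s .
\]
By Lemma~\ref{lem:post}(i) and (ii), $i$ fails to be good with probability at most
$1/4+2\eta+o(1)\le0.26$. By Markov's inequality, with probability at least $0.48$
there are at least $2n+2$ good indices.

At most $n$ good indices satisfy $|P_n\psi(X^i)|<s/m'$. Otherwise take $n+1$ of them.
Since $\dim\ker P_n\le n$, some combination $v=\sum c_i\psi(X^i)$ of these vectors
with $\max|c_i|=1$ satisfies $v=P_nv$. Then $|v|<s$, which contradicts goodness. The
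same argument applies to $Q_n$.

So with probability at least $0.48$, some $i$ has
$\sigma_n(\widehat X^i)\ge(s/m')^2$ and $|\F_1(\widehat X^i)-d_1|\le W^{-1/3}$. By
Lemma~\ref{lem:gauss}, this probability is at most $2(m')^3s^{-2}W^{-1/3}/p_0$. Since
$m'\le p^k$, we get $p\ge c\log W$. Finally, $m'\ge(p-1)^k$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg} keeps all snapshots in one space, whereas the local RB surrogate
of \cite{ZMAA} usually has a fixed number $p$ of basis vectors per cell. For $k\ge1$
this matters. Apply Lemma~\ref{lem:remez} with $\mathcal I=\{M\}$, and note that
$\psi(\xi)$ is the image of $u(\xi)$ under a linear contraction. With
Lemma~\ref{lem:post}(ii), a space of dimension $p$ approximates $u$ within $\tau$ only
on a set of posterior mass at most $C\tau^{1/(pM)}$. So state accuracy $W^{-1/2}$ on
half of the posterior requires at least $cW^{1/(2pM)}$ cells.
\end{remark}

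\subsection{Surrogates built before the data}

\begin{theorem}\label{thm:offline}
Let $y$ be uniform and independent of $B$. Suppose that an algorithm approximates the
posterior, on average over $y$ as well, and that its queries do not depend on $y$.
Then for large $W$ it needs $n\ge c(\log W)^M$ queries if $M<\infty$, whatever $k$ is.
If $M=\infty$, it needs $n\ge\exp(c\sqrt{\log W})$.
\end{theorem}

\begin{proof}
If $M<\infty$, take $J=M$ and $p=\lceil(n+1)^{1/M}\rceil$. If $M=\infty$, take $p=1$
and $J=\lceil\log_2(n+2)\rceil$. Use Lemma~\ref{lem:remez} with
$\mathcal I=\{1,\dots,J\}$ and $\eta=1/100$. As $|\J|>n$, the kernels of $P_n$ and
$Q_n$ are proper subspaces. They depend only on $B$ and the seed. Put
\[
S=\{\xi:\ \sigma_n(\xi)\ge s^2,\ |\F_1(\xi)-d_1|\le W^{-1/3}\}.
\]
Lemma~\ref{lem:post}(i) and (iii) give $\E\rho(S)\ge1-4\eta-o(1)$, so
$\E\widehat\rho(S)\ge1/2$. Lemma~\ref{lem:gauss}, applied to a draw from
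$\widehat\rho$, gives $\E\widehat\rho(S)\le2s^{-2}W^{-1/3}/p_0$. Since
$s\ge\exp(-CpJ^2)$, we obtain $pJ^2\ge c\log W$. Both claims follow.
\end{proof}

For finite $M$, the order $(\log W)^M$ is attained by tensor Chebyshev interpolation of
$\F$.

\subsection{Identifiable problems}

Now let $k=0$ and $M<\infty$. The posterior concentrates at one point, and the queries
can home in on it. We must bound how fast they can do so. Take $n\ge1$ and
$\J=\{(i,0,\dots,0):0\le i\le n\}$, so that $\psi=((x/64)^i)_{i=0}^n$ with $x=\xi_1$.
Identify $v\in\R^{n+1}$ with the polynomial $q(x)=\langle v,\psi(x)\rangle$, and write
$\|q\|=|v|$.

For a subspace $E$ of these polynomials and a point $x\in\R$, let $E^{(i)}$ consist of
the elements of $E$ that vanish to order at least $i$ at $x$. Put
\[
\omega_i(E)=\max\{|q^{(i)}(x)|:\ q\in E^{(i)},\ \|q\|\le1\}.
\]
Choose an orthonormal basis of $E$ by a fixed measurable rule. Let $\Sigma(E)$ be the
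set of complex zeros of the Wronskians of all its nonempty subsets. These Wronskians
are nonzero polynomials of degree at most $(n+1)^2$, so
$|\Sigma(E)|\le2^{n+1}(n+1)^2$. The set $\Sigma(E)$ does not depend on $x$.

\begin{lemma}\label{lem:wr}
Let $E'\subset E$ have codimension one. Suppose that $x$ has distance at least
$\delta>0$ from $\Sigma(E)\cup\Sigma(E')$, and put $R=(n+1)^2/\delta$. Then
\[
\omega_{i+1}(E)\le3R\,\omega_i(E')\qquad\text{for }0\le i<\dim E'.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the vector of basis polynomials of $E$, and put
$\Psi_i=\chi\wedge\chi'\wedge\dots\wedge\chi^{(i)}$ and $\Psi_{-1}=1$. The coordinates
of $\Psi_i$ are Wronskians of subsets of the basis. They do not vanish at $x$, and
their logarithmic derivatives there have modulus at most $R$. Hence
$|\Psi_i'(x)|\le R|\Psi_i(x)|$. Moreover,
\[
\Psi_i=\Psi_{i-1}\wedge\chi^{(i)},\qquad\Psi_i'=\Psi_{i-1}\wedge\chi^{(i+1)} .
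\]
Let $\Pi$ project onto the orthogonal complement of $\chi(x),\dots,\chi^{(i-1)}(x)$,
which represents $E^{(i)}$. Dividing by $|\Psi_{i-1}(x)|$ gives
$|\Pi\chi^{(i+1)}(x)|\le R|\Pi\chi^{(i)}(x)|$, and $|\Pi\chi^{(i)}(x)|=\omega_i(E)>0$.
That is,
\begin{equation}\label{eq:reg}
|q^{(i+1)}(x)|\le R\,\omega_i(E)\,\|q\|\qquad\text{for }q\in E^{(i)} .
\end{equation}
The same holds with $E'$ in place of $E$.

Let $q_0$ and $q_1$ be unit maximizers for $\omega_i(E)$ and $\omega_{i+1}(E)$. They
are orthogonal, because $q_0$ is orthogonal to $E^{(i+1)}$. Some combination
$q=c_0q_0+c_1q_1$ with $c_0^2+c_1^2=1$ lies in $E'$, and it vanishes to order at least
$i$. Its $i$th derivative shows that $|c_0|\omega_i(E)\le\omega_i(E')$. By
\eqref{eq:reg} for $E$ and $E'$,
\begin{align*}
|c_0|\,\omega_{i+1}(E)&\le|c_0|R\,\omega_i(E)\le R\,\omega_i(E'),\\
|c_1|\,\omega_{i+1}(E)&\le|q^{(i+1)}(x)|+|c_0|\,|q_0^{(i+1)}(x)|\le2R\,\omega_i(E').
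\end{align*}
Add these inequalities and use $|c_0|+|c_1|\ge1$.
\end{proof}

\begin{theorem}\label{thm:low0}
Let $k=0$ and $M<\infty$, and let $W$ be large. For any data $y$, an algorithm that
approximates the posterior, or draws a single particle, needs
\[
n\ge\log_2\log W-\log_2\log\log W-C
\]
queries.
\end{theorem}

\begin{proof}
We may assume that exactly $n\ge1$ queries are made. Let
$F(x)=\F_1(x,y_2,\dots,y_M)-d_1$, and let $x^*$ be its zero in $[-1,1]$. Let
$\widehat x$ be the first coordinate of the particle, or of a draw from
$\widehat\rho$. By Lemma~\ref{lem:post}(i) and \eqref{eq:G},
\begin{equation}\label{eq:close}
\PP\big(|\widehat x-x^*|\le2W^{-1/3}\big)\ge0.7 .
\end{equation}

Put $\sigma_t^*=\sigma_t(x^*)$. We claim that for every $\mathcal A_t$-measurable
$z\in\mathbb C$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:miss}
\PP\big(|z-x^*|<\eta\sigma_t^*/4\big)\le\eta/p_0 .
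\end{equation}
Projecting $z$ onto $[-1,1]$ does not increase its distance to $x^*$, so assume
$z\in[-1,1]$. On this interval $|\psi|\le1.01$ and $|\psi'|\le0.02$, so $\sigma_t$ is
$1$-Lipschitz. On the event in \eqref{eq:miss} we therefore have
$\sigma_t(z)\ge\frac34\sigma_t^*$ and $|F(z)|\le\frac98|z-x^*|<\eta\sigma_t(z)$. The
claim follows from Lemma~\ref{lem:gauss}.

For $t<n$, let $\Sigma_t$ be the union of the sets $\Sigma(E)$, where $E$ runs over the
ranges of $P_t,Q_t,P_{t+1},Q_{t+1}$. Let $\Sigma_n=\{\widehat x\}$. Each $\Sigma_t$ is
$\mathcal A_t$-measurable, because a query is chosen before its answer is seen.
Together these sets have at most $e^{Cn}$ points. Apply \eqref{eq:miss} with
$\eta=e^{-C'n}$ and $C'$ large. With probability at least $0.9$,
\begin{equation}\label{eq:far}
\dist(x^*,\Sigma_t)\ge\eta\sigma_t^*/4\qquad\text{for all }t\le n .
\end{equation}

Assume \eqref{eq:far} and take $x=x^*$ in the definition of $\omega_i$. If $E$ is the
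range of $P_t$, then $\omega_0(E)=|P_t\psi(x^*)|$, and likewise for $Q_t$. The space
$E_0$ of all polynomials of degree at most $n$ has $\omega_i(E_0)\ge65^{-i}$, as the
polynomial $(x-x^*)^i$ shows. Each query lowers the dimension of at most one of the two
ranges, and by one.

Put $R_j=4(n+1)^2/(\eta\sigma_j^*)\ge1$. Follow each range backwards from time $t$,
starting with the index $i=0$. At every step from $j+1$ to $j$ where it changes, apply
Lemma~\ref{lem:wr} with $R=R_j$. The index and the dimension both rise by one, so the
condition $i<\dim E'$ persists. By induction on $t$, all $\sigma_t^*$ are positive and
\[
\sigma_t^*\ge65^{-t}\prod_{j<t}(3R_j)^{-1}\ge\prod_{j<t}\big(e^{-Cn}\sigma_j^*\big).
\]
Thus $z_t=Cn-\log\sigma_t^*$ satisfies $z_t\le Cn+\sum_{j<t}z_j$, which gives
$z_t\le Cn2^t$. By \eqref{eq:far} with $t=n$, we get
$|\widehat x-x^*|\ge\exp(-Cn2^n)$ with a larger $C$. The events in \eqref{eq:close}
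and \eqref{eq:far} intersect, so $n2^n\ge c\log W$. This implies the theorem.
\end{proof}

Combining the upper and lower bounds gives the orders announced in the introduction.

\begin{corollary}
For the hard problem with $0\le k<M<\infty$ and fixed data, the least number of queries
with which the posterior can be approximated is $\Theta((\log W)^k)$ if $k\ge1$ and
$\Theta(\log\log W)$ if $k=0$. For $M=1$ it is $(1+o(1))\log_2\log W$.
Algorithm~\ref{alg} attains each of these.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:lowk} and \ref{thm:low0}. The difference
$A(\xi)-A(\xi_i)$ does not involve $B$, so
$A(\xi)u(\xi_i)=f(\xi_i)+(A(\xi)-A(\xi_i))u(\xi_i)$ is known once $u(\xi_i)$ is.
Algorithm~\ref{alg} therefore makes just one query per snapshot. Run it with
$m=\lfloor W\rfloor$. The constants in Theorems~\ref{thm:upper} and \ref{thm:regular}
are finite for every $B$. So some deterministic budget of the stated size is exceeded
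with probability at most $0.1$ for large $W$. Stop the algorithm at that budget. By
Theorem~\ref{thm:exact}, its expected error is at most $0.1+o(1)$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Finitely many parameters}

The advection-diffusion and elasticity problems of \cite{ZMAA} have operators that are
affine in $\xi$ on a box, uniform or beta priors, and $l_1$ or squared $l_2$ losses.
Given a lower bound $\beta$ for the stability constant, they fall under case (F) as the
noise tends to zero. For typical data, the exponent $k$ can be read from the Jacobian.

\begin{proposition}
Let $\Xi\subset\R^M$ be a box. Let $\F:\Xi\to\R^D$ be analytic, and let $r$ be the
maximal rank of its Jacobian. For Lebesgue almost every $\xi^*$, the set
$Z=\F^{-1}(\F(\xi^*))$ has dimension $M-r$.
\end{proposition}

\begin{proof}
The rank equals $r$ off a null set. At an interior point of rank $r$, the constant
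rank theorem gives $\dim Z\ge M-r$. By the fiber dimension formula
\cite[Chapter 4]{vdD}, the values whose fiber has dimension greater than $M-r$ form a
subanalytic set of dimension less than $r$. Its preimage is subanalytic. It contains no
nonempty open set, since the image of such a set has dimension $r$. Hence it is a null
set.
\end{proof}

So each independent measurement removes one factor of $\log W$ from the bound, and at
full rank only $\log\log W$ remains. For a model with nine parameters, seven
independent measurements give $O((\log W)^2)$ solves. Tensor interpolation over the
prior uses order $(\log W)^9$.

\subsection{A function-valued coefficient}

Consider $-\nabla\cdot(\kappa\nabla u)=f$ on a smooth bounded domain $\Omega$, with
$u\in U=H^1_0(\Omega)$ and $0<c\le f\le C$. Let $\mathcal X=C(\overline\Omega)$, and let
$\Xi$ consist of the coefficients
\[
\kappa=\kappa_0+\sum_{j\ge1}t_j\kappa_j,\qquad t_j\in[-1,1],\qquad
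\|\kappa_j\|_{C^1}\le C\exp(-cj^{\,b})\quad(j\ge0),
\]
where $b>0$. Assume that they are uniformly positive, and give the $t_j$ independent
uniform priors. Let $l=\|u(\kappa)-d\|_U^2$, where the data $d$ differ from
$u(\kappa^*)$, with $\kappa^*\in\Xi$, by at most a fixed negative power of $W$.

For coefficients bounded in $H^1$ and bounded above and below, it is proved in
\cite{BCDPW} that
$\|\kappa-\kappa^*\|_{L^2}\le C\|u(\kappa)-u(\kappa^*)\|_{H^1_0}^{1/6}$. Interpolation
with the $C^1$ bound gives H\"older stability in $\mathcal X$. Truncating the series
gives $M(r)\le C(\log(1/r))^{1/b}$, and shows that balls of small radius $r$ about
$\kappa^*$ have prior mass at least $\exp(-C(\log(1/r))^{1+1/b})$. So case (I) applies.
Algorithm~\ref{alg} draws $W^a$ exact samples from this infinite-dimensional posterior
with $(\log W)^C$ solves of the parametric equation. Residual evaluations are not
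included in this count.

\section{Conclusion}

For analytic models, the number of PDE solves needed to approximate a concentrated
Gibbs posterior is governed by the dimension of the set that the data leave
undetermined. A certified reduced basis, enriched at particles drawn from its own
optimistic posterior, attains the optimal order without knowing that set. In the
worst case, adjoints, sensitivities and other surrogate types cannot improve the
order, and no surrogate built before the data can match it.

Three questions remain open. For regular problems with $M\ge2$, the optimal constant in
front of $\log_2\log W$ is only located between $1$ and $M+1$. For $k\ge1$, our bounds
do not match when far fewer than $(\log W)^k$ particles are wanted. Finally, the cost
of sampling the reduced posterior depends on the inner sampler and has not been
analyzed here.

\begin{thebibliography}{99}\small

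\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets,
\emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{BCDDPW} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and
P. Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods,
\emph{SIAM J. Math. Anal.} 43 (2011), 1457--1472.

\bibitem{BHW} P. G. Bissiri, C. C. Holmes and S. G. Walker, A general framework for
updating belief distributions, \emph{J. R. Stat. Soc. B} 78 (2016), 1103--1130.

\bibitem{Bolt} E. Bolthausen, An iterative construction of solutions of the TAP
equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014),
333--366.

\bibitem{BCDPW} A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper, Diffusion
coefficients estimation for elliptic partial differential equations,
\emph{SIAM J. Math. Anal.} 49 (2017), 1570--1592.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial
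Inequalities}, Springer, 1995.

\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient
complexity of linear regression, \emph{Proc. COLT}, 2020.

\bibitem{BWW} R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for
root-finding, \emph{Numer. Math.} 20 (1973), 327--341.

\bibitem{CHR} F. C\'erou, P. H\'eas and M. Rousset, Adaptive reduced tempering for
Bayesian inverse problems and rare event simulation, arXiv:2410.18833.

\bibitem{CG} P. Chen and O. Ghattas, Stein variational reduced basis Bayesian
inversion, arXiv:2002.10924.

\bibitem{CD} A. Cohen and R. DeVore, Kolmogorov widths under holomorphic mappings,
\emph{IMA J. Numer. Anal.} 36 (2016), 1--12.

\bibitem{Colbrook} M. J. Colbrook, Adversarial Wronskians: A proof of the Kung--Traub
conjecture, arXiv:2610.40660.

\bibitem{CMW} T. Cui, Y. M. Marzouk and K. E. Willcox, Data-driven model reduction for
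the Bayesian solution of inverse problems, arXiv:1403.4290.

\bibitem{DPW} R. DeVore, G. Petrova and P. Wojtaszczyk, Greedy algorithms for reduced
bases in Banach spaces, \emph{Constr. Approx.} 37 (2013), 455--466.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{GW} W. R. Gilks and P. Wild, Adaptive rejection sampling for Gibbs sampling,
\emph{Appl. Statist.} 41 (1992), 337--348.

\bibitem{HSTZ} T. Helin, A. M. Stuart, A. L. Teckentrup and K. C. Zygalakis,
Introduction to Gaussian process regression in Bayesian inverse problems, with new
results on experimental design for weighted error measures, arXiv:2302.04518.

\bibitem{HSS} V. H. Hoang, C. Schwab and A. M. Stuart, Complexity analysis of
accelerated MCMC methods for Bayesian inversion, arXiv:1207.2411.

\bibitem{KMMM} F. Kangal, K. Meerbergen, E. Mengi and W. Michiels, A subspace method
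for large-scale eigenvalue optimization, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018),
48--82.

\bibitem{KS} H. Kim and D. Sanz-Alonso, Enhancing Gaussian process surrogates for
optimization and posterior approximation via random exploration,
\emph{SIAM/ASA J. Uncertain. Quantif.}, 2025.

\bibitem{Li} D. Li, Robust surrogate-based Bayesian inference via sampling-based
adaptive active learning (SALE), arXiv:2608.00841.

\bibitem{LM} J. Li and Y. M. Marzouk, Adaptive construction of surrogates for the
Bayesian solution of inverse problems, arXiv:1309.5524.

\bibitem{LMTC} F. Lu, M. Morzfeld, X. Tu and A. J. Chorin, Limitations of polynomial
chaos expansions in the Bayesian solution of inverse problems, arXiv:1404.7188.

\bibitem{Munos} R. Munos, Optimistic optimization of a deterministic function without
the knowledge of its smoothness, \emph{Proc. NIPS}, 2011.

\bibitem{NRW} E. Novak, K. Ritter and H. Wo\'zniakowski, Average-case optimality of a
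hybrid secant-bisection method, \emph{Math. Comp.} 64 (1995), 1517--1539.

\bibitem{OOR} R. Oliveira, L. Ott and F. Ramos, No-regret approximate inference via
Bayesian optimisation, \emph{Proc. UAI}, 2021.

\bibitem{SSW} C. Schillings, B. Sprungk and P. Wacker, On the convergence of the
Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods
for Bayesian inverse problems, \emph{Numer. Math.} 145 (2020), 915--971.

\bibitem{ZMAA} Z. Zou, S. Mukherjee, H. Antil and W. Aquino, Adaptive particle-based
approximations of the Gibbs posterior for inverse problems, arXiv:1907.01551.

\end{thebibliography}
\end{document}
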